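\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\SEL}{\mathrm{SEL}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\title{Near-optimal query complexity of multivariable quantum eigenvalue transformation for commuting Hermitian matrices}
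\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many queries are needed, in the worst case, to block-encode a bounded polynomial of $n$ commuting Hermitian matrices. Let the exponents range over a convex body $K$ that is invariant under coordinate sign changes and contains $[-5,5]^n$. We prove that at constant normalization and constant error the answer is, up to a polylogarithmic factor in $n$, the maximum of $(\sum_j r_j^{2/3})^{3/2}$ over the semi-axes $r_j$ of axis-parallel ellipsoids inscribed in $K$. For degree at most $D\ge6$ in each variable we obtain the full tradeoff without logarithmic losses: at error $2^{-n}$ and any normalization $2\le\alpha\le2^n$, the complexity is $\Theta(n^{3/2}D/\sqrt{\log\alpha})$. At $\alpha=2$, known results gave only $\Omega(nD)$ and $\mathcal O(n^2D)$. For $\alpha\ge n$ the lower bound persists up to errors of order $1/\log\alpha$. Thus an algorithm whose query count is proportional to the degree must have normalization exponential in $n$, and a factor of $\sqrt n$ more queries removes this dependence. All bounds concern queries, not gates.
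\end{abstract}

\tableofcontents

\section{Introduction}

Many quantum algorithms work by applying a function to a matrix. For one Hermitian matrix the cost is well understood. Quantum signal processing (QSP) and quantum singular value transformation implement any polynomial of degree $D$ that is bounded on $[-1,1]$, with constant normalization and $\mathcal O(D)$ queries~\cite{LC17,GSLW19}. Designing an algorithm then amounts to bounding a degree.

Several works seek a similar principle for functions of $n$ commuting matrices~\cite{RC22,BSS23,JA26,JWYZ26}. In particular, Jiang and An~\cite{JA26} give algorithms based on contour integrals and Fourier transforms, and point out that their cost can grow exponentially with $n$. The growth comes from the normalization, which is the $1$-norm of the coefficients in a linear combination of unitaries. This raises two questions. When is the exponential dependence unavoidable? And which quantity plays the role of the degree in several variables?

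In this work we answer both questions for commuting Hermitian matrices, in terms of worst-case query complexity. Up to logarithmic factors, the degree is replaced by the size of the largest ellipsoid \emph{inscribed} in the convex set of allowed exponents, provided this set contains a fixed cube. For degree $D$ in each variable this size is $n^{3/2}D$. With $T$ queries, where $nD\lesssim T\lesssim n^{3/2}D$, the best normalization at high precision is $\exp(\Theta(n^3D^2/T^2))$.

\subsection{Problem statement}

Let $\bH=(H_1,\dots,H_n)$ be pairwise commuting Hermitian matrices with $\|H_j\|\le1$. Let $U_j$ be a $(1,a,0)$-block-encoding of $H_j$; the $U_j$ need not commute. A \emph{query} is one use of
\[
\SEL=\ket0\!\bra0\otimes I+\sum_{j=1}^n\ket j\!\bra j\otimes U_j
\]
or its inverse. Lower bounds in this model also bound the total number of calls to the separate oracles $U_j^{\pm1}$.

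\begin{definition}[Degree body]
A degree body is a compact convex set $K\subset\R^n$ with nonempty interior that is invariant under changing the sign of any coordinate. We write $\cP_K$ for the complex span of the monomials $x_1^{k_1}\cdots x_n^{k_n}$ with $k\in K\cap\Z_{\ge0}^n$, and $\|f\|=\max_{[-1,1]^n}|f|$.
\end{definition}

\begin{definition}[Query complexity]
A circuit $W$ made of queries and input-independent unitaries is an $(\alpha,\epsilon)$-implementation of $f$ if
\[
\big\|f(\bH)-\alpha(\bra0\otimes I)W(\ket0\otimes I)\big\|\le\epsilon
\]
for all $\bH$ and all block-encodings as above. We call $\alpha$ the normalization. Let $Q(K;\alpha,\epsilon)$ be the least $T$ such that every $f\in\cP_K$ with $\|f\|\le1$ has an $(\alpha,\epsilon)$-implementation with at most $T$ queries.
\end{definition}

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and all implied constants are absolute.

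\subsection{Main results}

\subsubsection{General degree constraints}

For $r\in[0,\infty)^n$ let $E(r)=\{(r_1v_1,\dots,r_nv_n):\|v\|_2\le1\}$, and define
\begin{equation}\label{eq:E}
\cE(K)=\max_{E(r)\subseteq K}\Big(\sum_{j=1}^nr_j^{2/3}\Big)^{3/2}.
\end{equation}

\begin{result}[Summary of Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{res:general}
For every degree body $K\supseteq[-5,5]^n$, every $\alpha\ge2$ and every $0<\epsilon\le1/3$,
\[
\frac{c\,\cE(K)}{\log^5(n\alpha)}\le Q(K;\alpha,\epsilon)\le C\,\cE(K)\log\frac1\epsilon .
\]
\end{result}

The lower bound already holds for $1\times1$ matrices. It also applies to the state preparation and estimation problems of~\cite{JA26}. The table gives $\cE(K)$ for the usual notions of degree (see~\cite{Tre17} for Euclidean degree).

\begin{center}
\begin{tabular}{llll}
\toprule
Degree & Constraint & $\cE(K)$ & $K\supseteq[-5,5]^n$ when\\
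\midrule
total & $\|k\|_1\le D$ & $nD$ & $D\ge5n$\\
Euclidean & $\|k\|_2\le D$ & $n^{3/2}D$ & $D\ge5\sqrt n$\\
individual & $\|k\|_\infty\le D$ & $n^{3/2}D$ & $D\ge5$\\
unequal individual & $|k_j|\le D_j$ & $(\sum_jD_j^{2/3})^{3/2}$ & all $D_j\ge5$\\
\bottomrule
\end{tabular}
\end{center}

\subsubsection{Tradeoff between queries and normalization}

For individual degree we determine the complexity up to a constant factor.

\begin{result}[Part of Theorem~\ref{thm:tradeoff}]\label{res:tradeoff}
For integers $n\ge2$ and $D\ge6$, and for $2\le\alpha\le2^n$,
\[
Q([-D,D]^n;\alpha,2^{-n})=\Theta\left(\frac{n^{3/2}D}{\sqrt{\log\alpha}}\right).
\]
If $\alpha\ge n$, the lower bound holds for every error $\epsilon\le c/\log\alpha$.
\end{result}

In particular, suppose an algorithm handles every bounded polynomial of individual degree $D$ to error $c/n$, using $\mathcal O(D)$ calls to each $U_j$. Then its worst-case normalization is $2^{\Omega(n)}$. So no multivariable extension of QSP can keep both the query count and the normalization of the univariate method. Theorem~\ref{thm:tradeoff} also gives a tight tradeoff for total degree when $\alpha\ge n$.

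\subsection{Related works}

Borns-Weil, Saffat and Stier~\cite{BSS23} introduced multivariable eigenvalue transformation, with a normalization bound exponential in $n$. Jing, Wang, Yu and Zhang~\cite{JWYZ26} query each of several commuting unitaries as many times as its degree, with a normalization given by a sum over frequencies. Low~\cite{Low26} and Shen et al.~\cite{SWY26} treat noncommuting inputs, where the relevant norm is no longer the supremum on the cube.

The closest work is that of Wang, Zhuang, Dou, Chen and Guo~\cite{WZD26}, who use the same access model. They prove that \emph{exact} implementation at normalization $2$ costs $\Theta(nD)$ for \emph{total} degree $D\ge3$. At error $\epsilon$ their lower bound is $\Omega(D\min\{n,\log(1/\epsilon)\})$, which is $\Omega(D)$ at constant error. For individual degree $D$ their theorem gives $\mathcal O(n^2D)$, against the elementary lower bound $nD$. Result~\ref{res:tradeoff} closes this gap at error $2^{-n}$. Result~\ref{res:general} covers all convex degree constraints containing a fixed cube, and holds at constant error.

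Our algorithm returns the ancilla register to zero by repeated trials under a shared budget. This device is used in~\cite{WZD26} and is in the spirit of~\cite{MW05}. The new ingredient in the upper bound is Proposition~\ref{prop:shift}, which bounds averaged complex shifts by inscribed ellipsoids.

The polynomial method~\cite{BBC01} cannot prove our lower bounds, because the target already has low degree. Ambainis and Belovs~\cite{AB23} separated degree from quantum query complexity for partial functions, and Bri\"et and Palazuelos~\cite{BP19} used random tensors to separate bounded from completely bounded forms. We need a polynomial that is bounded on a whole Euclidean ball and defeats linearly many queries. Our proof uses the Kikuchi matrices of~\cite{WEM19}, which arise here as commutators, and a variant of Levitan's periodization~\cite{Ach56}. The appendix uses the pseudoexpectations of Grigoriev and Schoenebeck~\cite{Gri01,Sch08}, as does~\cite{WZD26}. There we take dense equations on a torus and add a localization step.

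\subsection{Discussions}

We count only queries. A general element of $\cP_K$ has exponentially many coefficients, and we make no claim about the gate cost of the input-independent unitaries. The hard polynomials are random, and structured polynomials can be much cheaper. Unlike the algorithm of~\cite{WZD26}, ours has nonzero error.

We have not optimized the exponent $5$ in Result~\ref{res:general}, and we leave the exact logarithmic factors open. That result also does not cover thin bodies, such as the one for multilinear polynomials.

\subsection{Organization}

Section~\ref{sec:prelim} collects the tools we use. Section~\ref{sec:upper} presents the algorithm and Section~\ref{sec:lower} the general lower bound. Section~\ref{sec:app} derives the tradeoffs. The case of small normalization is completed in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bernstein inequalities}

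Let $u(t)$ be a finite sum of exponentials $e^{\ii\lambda t}$ with real frequencies $|\lambda|\le b$. Then~\cite{Boa54}
\begin{equation}\label{eq:bernstein}
\sup_\R|u'|\le b\sup_\R|u|,\qquad |u(\ii)|\le e^{b}\sup_\R|u|.
\end{equation}
Let $h_K(v)=\max_{k\in K}k\cdot v$. For a degree body, $h_K(v)$ depends only on the $|v_j|$ and is nondecreasing in each. Moreover,
\begin{equation}\label{eq:inscribed}
E(r)\subseteq K\iff\sum_jr_j^2v_j^2\le h_K(v)^2\quad\text{for all }v\in\R^n.
\end{equation}
The substitution $F(\theta)=f(\cos\theta_1,\dots,\cos\theta_n)$ identifies $\cP_K$ with the trigonometric polynomials that have frequencies in $K$ and are even in each variable. We write $\|F\|$ for the supremum over real $\theta$, and $T_d$ for the Chebyshev polynomials.

\subsection{Qubitization}

\begin{lemma}[\cite{LC19}]\label{lem:walk}
Given a block-encoding of a Hermitian contraction $H$, one can implement a unitary $W$ with the following property, using $\mathcal O(1)$ controlled calls to the block-encoding and its inverse. If $v$ is a unit eigenvector with eigenvalue $\cos\theta$, $0<\theta<\pi$, then there is a unit vector $v^\perp$ with $(\bra0\otimes I)v^\perp=0$ such that $W$ rotates the plane spanned by $\ket0v$ and $v^\perp$ through the angle $\theta$.
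\end{lemma}

The circuit does not depend on $H$. Hence $W_j^{\pm1}$ can be applied with $j$ and the sign in superposition using $\mathcal O(1)$ queries.

\subsection{Scalar inputs}

All lower bounds use the inputs $H_j=\cos\theta_j$ and $U_j=e^{-\ii\theta_jY}$, where $Y$ is the Pauli matrix. Every entry of a $T$-query circuit $W$ is then a trigonometric polynomial in $\theta$ of \emph{total degree} at most $T$, meaning that its frequencies satisfy $\|l\|_1\le T$. We call $a=\bra0W\ket0$ a $T$-query \emph{amplitude}. If a $T$-query algorithm accepts with probability $q$, then $2q-1$ is a $2T$-query amplitude: run the algorithm, reflect about the accepting subspace, and undo the algorithm.

\begin{lemma}[Degree bound]\label{lem:degree}
Let $k\in\Z_{\ge0}^n$ and $f=\prod_jT_{k_j}(x_j)$. Suppose $a$ is a $T$-query amplitude and $f\re a>0$ wherever $|f|=1$. Then $T\ge\|k\|_1$. In particular, $Q(K;\alpha,\epsilon)\ge\|k\|_1$ whenever $k\in K$ and $\epsilon<1$.
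\end{lemma}

\begin{proof}
Let $\theta_j$ range over the multiples of $\pi/k_j$, with $\theta_j=0$ if $k_j=0$. On this grid $f=e^{-\ii k\cdot\theta}=\pm1$, and $fa$ has nonzero mean. So $a$ has a frequency $l$ with $l_j\equiv k_j\pmod{2k_j}$ whenever $k_j>0$. Such an $l$ has $\|l\|_1\ge\|k\|_1$.
\end{proof}

\subsection{Matrix Khintchine inequality}

\begin{lemma}[\cite{Tro16}]\label{lem:khintchine}
For Hermitian $d\times d$ matrices $A_i$ and independent uniform signs $\sigma_i$,
\[
\E\Big\|\sum_i\sigma_iA_i\Big\|^2\le C\log(2d)\,\Big\|\sum_iA_i^2\Big\|.
\]
\end{lemma}

\section{Upper bound}\label{sec:upper}

Phase estimation with a smooth window evaluates a blurred version of a function. We undo the blur exactly by averaging the function over complex shifts, and the size of this average is the normalization. For a trigonometric polynomial $F$ and $s\in[0,\infty)^n$, let
\[
F_s(\theta)=\E_\sigma F(\theta_1+\ii\sigma_1s_1,\dots,\theta_n+\ii\sigma_ns_n),
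\]
where the $\sigma_j$ are independent uniform signs. Thus $\widehat{F_s}(l)=\widehat F(l)\prod_j\cosh(l_js_j)$. Define
\[
\beta(s)=\max_{E(r)\subseteq K}\sum_js_j^2r_j^2,\qquad \Phi(s)=\min\{2\pi\beta(s),\,h_K(s)\}.
\]
Both are nondecreasing in each $s_j$.

\begin{proposition}[Averaged complex shifts]\label{prop:shift}
If $F$ has frequencies in a degree body $K$, then $\|F_s\|\le e^{\Phi(s)}\|F\|$.
\end{proposition}

\begin{proof}
Assume $\|F\|=1$. The bound $e^{h_K(s)}$ follows from~\eqref{eq:bernstein} along the line with direction $(\sigma_js_j)_j$.

For the other bound, fix $\theta$ and a phase $\phi$, and put $u_j=\re(e^{\ii\phi}\partial_j^2F(\theta))$. For every $v\in\R^n$, \eqref{eq:bernstein} gives
\[
\sum_ju_jv_j^2=\E_\sigma\re\Big(e^{\ii\phi}\Big(\sum_j\sigma_jv_j\partial_j\Big)^2F(\theta)\Big)\le h_K(v)^2.
\]
Setting $v_j=0$ wherever $u_j<0$ does not increase $h_K(v)$. So the same inequality holds with $u_j^+=\max\{u_j,0\}$ in place of $u_j$. By~\eqref{eq:inscribed}, the ellipsoid with semi-axes $(u_j^+)^{1/2}$ lies in $K$, and therefore $\sum_js_j^2u_j^+\le\beta(s)$. Averaging over $\phi$ gives
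\begin{equation}\label{eq:laplace}
\sum_js_j^2|\partial_j^2F(\theta)|\le\pi\beta(s).
\end{equation}

Let $\omega_j=2e^{\ii\phi_j}$ be independent, where $\phi_j$ has density
\[
1+2\sum_{l\ge1}2^{-l}\frac{l!}{(2l)!}\cos(l\phi)\ge0
\]
with respect to $d\phi/2\pi$. Then $\E\omega_j^l=l!/(2l)!$, so $\E e^{\omega_jt^2}=\cosh t$. It follows that
\[
F_s=\E\,e^{L_\omega}F,\qquad L_\omega=-\sum_j\omega_js_j^2\partial_j^2.
\]
The operator $L_\omega$ preserves the space of trigonometric polynomials with frequencies in $K$. By~\eqref{eq:laplace} its norm on this space is at most $2\pi\beta(s)$, which proves the claim.
\end{proof}

\subsection{Quantum algorithm}

Fix $f\in\cP_K$ with $\|f\|\le1$, a vector $s\in(0,1]^n$, and $\alpha\ge e^{2\Phi(s)}$.

\paragraph{Rescaling.}
Let $W_j$ be the unitary of Lemma~\ref{lem:walk} for $H_j/\cosh s_j$. Its rotation angles satisfy
\begin{equation}\label{eq:gap}
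\sin\theta_j\ge\tanh s_j\ge s_j/2.
\end{equation}
On a joint eigenvector with angles $\theta$, the matrix $f(\bH)$ acts as the scalar
\[
\widetilde F(\theta)=f(\cosh s_1\cos\theta_1,\dots,\cosh s_n\cos\theta_n).
\]
Every $x_j\in[-\cosh s_j,\cosh s_j]$ can be written as $\cos(\theta'_j\pm\ii s'_j)$ with $0\le s'_j\le s_j$, where either $s'_j=0$ or $\theta'_j\in\{0,\pi\}$. Then $f(x)=F_{s'}(\theta')$ for $F(\theta)=f(\cos\theta)$. Proposition~\ref{prop:shift} gives $\|\widetilde F\|\le e^{\Phi(s)}$.

Let $G$ be the average of $\widetilde F_{s'}$ over $s'\in\prod_j[0,s_j]$. Applying the proposition again,
\begin{equation}\label{eq:G}
\|G\|\le e^{2\Phi(s)}\le\alpha,\qquad \widehat G(l)=\widehat{\widetilde F}(l)\prod_j\frac{\sinh(l_js_j)}{l_js_j}.
\end{equation}
The operator $M$ on $\ell^2(\Z^n)$ with entries $M_{k',k}=\widehat G(k'-k)$ thus has norm at most $\alpha$.

\paragraph{The window.}
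Put $w_j(k)=\sqrt{s_j/2}\,\sech(ks_j+t_j)$ for $k\in\Z$. The mean of $\sum_kw_j(k)^2$ over $t_j\in[0,s_j]$ is $1$, so we can choose $t_j$ in this interval with $\sum_kw_j(k)^2=1$. The identity $\sech x\sech y=(\tanh y-\tanh x)/\sinh(y-x)$ and telescoping give
\begin{equation}\label{eq:window}
\sum_kw_j(k)w_j(k+l)=\frac{ls_j}{\sinh(ls_j)}.
\end{equation}
Let $w(k)=\prod_jw_j(k_j)$ for $k\in\Z^n$.

\paragraph{Returning the ancilla to zero.}
The $W_j$ need not commute, so we restore the state $\ket0v$ before moving to the next variable. Let $L_j=\lceil4/s_j\rceil$. A \emph{round} chooses $l\in\{0,\dots,L_j-1\}$ uniformly, applies $W_j^l$, and tests whether the ancilla is zero. On the invariant plane, the operator giving the success probability of a round has eigenvalues
\[
\frac12\pm\frac1{2L_j}\Big|\sum_{l<L_j}e^{2\ii l\theta_j}\Big|\ge\frac12-\frac1{2L_j\sin\theta_j}\ge\frac14,
\]
by~\eqref{eq:gap}. We repeat rounds until one succeeds. The random choices and outcomes are stored coherently in a record register for variable $j$, indexed by round number. This process maps a vector $u\in\mathbb C^2$ of the plane to $\ket0v\otimes J_ju$, where $J_j$ is an isometry into the record register that depends only on $\theta_j$.

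\paragraph{The circuit.}
Prepare $\sum_kw(k)\ket k$. For $j=1,\dots,n$, apply $W_j^{k_j}$ and then return the ancilla to zero. On a joint eigenvector $v$, the result is $\ket0v\otimes\ket\Psi$, where
\[
\ket\Psi=\sum_kw(k)\ket k\otimes\bigotimes_jJ_j\binom{\cos k_j\theta_j}{\sin k_j\theta_j}.
\]
By~\eqref{eq:G}, \eqref{eq:window} and the evenness of $\widetilde F$,
\begin{equation}\label{eq:exact}
\bra\Psi M\ket\Psi=\sum_{k,l}w(k+l)w(k)\widehat G(l)\prod_j\cos(l_j\theta_j)=\widetilde F(\theta).
\end{equation}

To obtain a finite circuit, pad each round to $L_j$ steps. If variable $j$ takes $\nu_j$ rounds, the total number of steps is $\tau=\sum_j(|k_j|+L_j\nu_j)$. Let $V$ run the process for $\tau_0$ steps, idling once it has finished. All labels with $\|k\|_1>\tau_0$ are replaced by one failure label. The action at each step is a function of the time, $k$, and the earlier records. It can therefore be computed and erased reversibly, and no clock remains entangled with $k$.

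Let $\Pi$ project onto the finished branches, those with $\tau\le\tau_0$. We apply $V$, then a block-encoding of the known contraction $\Pi M\Pi/\alpha$, and then $V^\dagger$.

\subsection{Complexity analysis}

The circuit makes $\mathcal O(\tau_0)$ queries. On finished branches the system register is back in the state $v$. So the encoded block is diagonal in a joint eigenbasis, with entries $\bra\Psi\Pi M\Pi\ket\Psi/\alpha$. By~\eqref{eq:exact}, the error is at most $2\alpha\sqrt{\Pr[\tau>\tau_0]}$, maximized over joint eigenvectors.

The $k_j$ are independent, and $\Pr[s_j|k_j|\ge t]\le Ce^{-2t}$. Given $k$ and the past, each round succeeds with probability at least $1/4$. Hence $\tau$ is stochastically dominated by a sum of independent variables $\tau_j$ with $\E e^{cs_j\tau_j}\le2$. For $\lambda=c\min_js_j$, Jensen's inequality gives $\E e^{\lambda\tau}\le\prod_j2^{\lambda/(cs_j)}$. By Markov's inequality, error $\epsilon$ is reached with
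\[
\tau_0=\mathcal O\Big(\sum_js_j^{-1}+\max_js_j^{-1}\log(2\alpha/\epsilon)\Big).
\]
This proves the first part of the following theorem.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $K$ be a degree body and $0<\epsilon\le1/2$. If $s\in(0,1]^n$ and $\alpha\ge e^{2\Phi(s)}$, then
\begin{equation}\label{eq:upper}
Q(K;\alpha,\epsilon)=\mathcal O\Big(\sum_j\frac1{s_j}+\max_j\frac1{s_j}\log\frac{2\alpha}\epsilon\Big).
\end{equation}
If $K\supseteq[-1,1]^n$, then $Q(K;\alpha,\epsilon)=\mathcal O(\cE(K)\log(1/\epsilon))$ for every $\alpha\ge2$.
\end{theorem}

\begin{proof}
It remains to prove the second part. We may take $\alpha=2$, since the normalization can be increased at no cost. By~\eqref{eq:inscribed}, the vectors $u=(r_j^2)_j$ with $E(r)\subseteq K$ form a compact convex set. Let $u^*$ maximize $\sum_ju_j^{1/3}$ on this set. Its coordinates are positive, because $t^{1/3}$ has infinite slope at $0$. First-order optimality gives
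\[
\sum_j(u^*_j)^{-2/3}u_j\le\sum_j(u_j^*)^{1/3}=\cE(K)^{2/3}
\]
for every $u$ in the set. Choose $s_j=\frac16(u_j^*)^{-1/3}\cE(K)^{-1/3}$. Then $\beta(s)\le1/36$, so $e^{2\Phi(s)}\le e^{\pi/9}<2$. Also $s_j^2\le\beta(s)<1$, and $\sum_j1/s_j=6\cE(K)$. Now apply~\eqref{eq:upper}.
\end{proof}

\section{Lower bound}\label{sec:lower}

We hide a string $z\in\{\pm1\}^m$ in small perturbations of a fixed point $\theta^0$:
\begin{equation}\label{eq:inputs}
\theta_j=\theta_j^0-\delta z_j\quad(j\le m),\qquad\theta_j=\theta_j^0\quad(j>m).
\end{equation}
Up to a fixed unitary, a query is then $O(z)^{\pm1}$, where
\[
O(z)=\exp\Big(\ii\delta\sum_{j\le m}z_j\ket j\!\bra j\otimes Y\Big).
\]
Let $\cA_m$ be the set of all $T$-query amplitudes $a(z)$ on such inputs, over all $\theta^0$, $\delta>0$ and $T$ with $\delta T\le m/300$. We write $\E_z$ for the uniform average over $z$.

The next proposition gives two distributions that a low-degree polynomial tells apart, but that these amplitudes cannot.

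\begin{proposition}[A hard polynomial on the ball]\label{prop:hard}
There are absolute constants $c_0>0$ and $C_0\ge4$ with the following property. Let $m\ge2$, and let $p$ be odd with $C_0\log m\le p\le c_0m$. Then there are a real homogeneous polynomial $P$ of degree $p$ on $\R^m$ and a function $\mu:\{\pm1\}^m\to[0,\infty)$ such that:
\begin{enumerate}
\item[(i)] $P$ is multilinear, and $|P(y)|\le\Lambda:=C_0\sqrt{p\log p}$ for $\|y\|_2\le\sqrt m$;
\item[(ii)] $\E_zP^2\le10^{-6}$ and $\E_z\,\mu(P-1)^2\le10^{-6}$;
\item[(iii)] $|\E_z(\mu-1)a|\le2^{-p/4}$ for every $a\in\cA_m$, including $a=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
By taking $c_0$ small, we may assume that $m$ and $m/p$ are large. We work in $L^2(\{\pm1\}^m)$, with orthonormal basis $\chi_A=\prod_{j\in A}z_j$. Functions also act as multiplication operators. Norms of vectors are $L^2$ norms. Define $N$ by $N\chi_A=|A|\chi_A$, and put $\eta=2^{-p}$.

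\emph{Step 1: a lowering operator.}
For $|S|=p$, let $\Pi_S$ project onto the span of the $\chi_A$ with $|A\cap S|>p/2$. Since $p$ is odd,
\begin{equation}\label{eq:flip}
\chi_S\Pi_S\chi_S=I-\Pi_S.
\end{equation}
For uniformly random $S$ and $|A|\le m/16$, a union bound gives
\begin{equation}\label{eq:rare}
\Pr_S\big[|A\cap S|>p/2\big]\le2^p(|A|/m)^{p/2}\le\eta.
\end{equation}
With independent uniform signs $\sigma_S$, define
\[
h=\binom mp^{-1/2}\sum_{|S|=p}\sigma_S\chi_S,\qquad
B=\binom mp^{-1/2}\sum_{|S|=p}\sigma_S\chi_S\Pi_S.
\]
By~\eqref{eq:flip}, $h=B+B^\dagger$.

\emph{Step 2: $B$ almost commutes with every amplitude.}
Consider $C_{S,j}=[\chi_S\Pi_S,z_j]$. It annihilates $\chi_A$ unless $j\in S$ and $A$ contains exactly half of $S\setminus\{j\}$. In that case
\[
C_{S,j}\chi_A=\pm\chi_{A\triangle(S\setminus\{j\})},
\]
with the plus sign exactly when $j\notin A$. Thus $C_{S,j}$ is Hermitian and commutes with $N$. Its square is a diagonal projection, supported on sets with $|(A\cup\{j\})\cap S|>p/2$.

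Let $\Pi_{\rm low}$ project onto degrees at most $m/20$. By~\eqref{eq:rare}, $\|\E_SC_{S,j}^2\Pi_{\rm low}\|\le\eta$. Put
\[
\Delta=\max_j\|[B,z_j]\Pi_{\rm low}\|,\qquad\Delta'=\max_j\|[B,z_j]\|.
\]
Lemma~\ref{lem:khintchine}, applied to the direct sum over $j$, gives $\E\Delta^2\le Cm\eta$ and $\E(\Delta')^2\le Cm$.

Now let $a\in\cA_m$, and let $\phi$ have degree at most $m/100$. Regard the circuit for $a$ as a unitary on $L^2(\{\pm1\}^m)\otimes(\text{workspace})$, and apply it to $\phi\otimes\ket0$. The input-independent gates commute with $N$ and $B$. Since $\|e^Nz_je^{-N}\|\le e$, we have $\|e^NO^{\pm1}e^{-N}\|\le e^{e\delta}$. Every intermediate state $\Psi$ therefore satisfies
\[
\|e^N\Psi\|\le e^{m/100+e\delta T}\|\phi\|\le e^{m/50}\|\phi\|,
\qquad
\|(I-\Pi_{\rm low})\Psi\|\le e^{-3m/100}\|\phi\|\le\sqrt\eta\,\|\phi\|.
\]
Also $[B,O^{\pm1}]=\pm\ii\sin\delta\sum_j[B,z_j]\otimes\ket j\!\bra j\otimes Y$. Moving $B$ through the $T$ queries one at a time gives
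\begin{equation}\label{eq:commute}
\|[B,a]\phi\|\le Z\|\phi\|,\qquad Z:=m(\Delta+\sqrt\eta\,\Delta'),\qquad\E Z^2\le Cm^3\eta.
\end{equation}
The variable $Z$ depends on neither $a$ nor $\phi$. So~\eqref{eq:commute} holds even when these depend on the signs.

\emph{Step 3: one reweighting is invisible.}
Fix a real function $\psi$ of degree at most $m/100-p$, independent of the signs. We claim that
\begin{equation}\label{eq:moments}
\E\|h\psi\|^2=\|\psi\|^2,\qquad\E\|B\psi\|^2\le\eta\|\psi\|^2,\qquad\E\|Bh\psi-\psi\|^2\le3\eta\|\psi\|^2.
\end{equation}
The first two follow from independence of the signs and~\eqref{eq:rare}. For the third, write
\[
Bh\psi=\binom mp^{-1}\sum_{S,S'}\sigma_S\sigma_{S'}\chi_S\Pi_S\chi_{S'}\psi.
\]
By~\eqref{eq:flip}, the terms with $S=S'$ sum to $\psi-\E_S\Pi_S\psi$, which is within $\eta\|\psi\|$ of $\psi$. The sum of the other terms has mean zero. Its expected squared norm is at most $2\E_{S,S'}\|\Pi_S\chi_{S'}\psi\|^2\le2\eta\|\psi\|^2$. This proves~\eqref{eq:moments}.

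Let $\psi'=(1+h)\psi/\sqrt2$. Then
\[
\E_z\big((\psi')^2-\psi^2\big)a=\langle\psi,ha\psi\rangle+\tfrac12\big(\langle\psi,hah\psi\rangle-\langle\psi,a\psi\rangle\big).
\]
For $\phi=\psi$ and for $\phi=h\psi$, use the identity
\[
\langle\psi,ha\phi\rangle=\langle B\psi,a\phi\rangle+\langle\psi,[B,a]\phi\rangle+\langle\psi,aB\phi\rangle.
\]
Since $|a|\le1$, we obtain
\[
\big|\E_z\big((\psi')^2-\psi^2\big)a\big|\le\big(\|B\psi\|+Z\|\psi\|\big)\big(\|\psi\|+\|h\psi\|\big)+\|\psi\|\big(\|B\psi\|+\|Bh\psi-\psi\|\big).
\]
By~\eqref{eq:commute}, \eqref{eq:moments} and Cauchy--Schwarz,
\begin{equation}\label{eq:onestep}
\E\sup_{a\in\cA_m}\big|\E_z\big((\psi')^2-\psi^2\big)a\big|\le Cm^{3/2}\sqrt\eta\,\|\psi\|^2.
\end{equation}

\emph{Step 4: many reweightings.}
Let $k=\lfloor m/(100p)\rfloor$, which we may assume is at least $10^7$. Take independent copies $h_1,\dots,h_k$ of $h$, and set
\[
\psi_i=\prod_{l\le i}\frac{1+h_l}{\sqrt2},\qquad\mu=\psi_k^2,\qquad P=\frac1k\sum_{i=1}^kh_i.
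\]
We have $\E\|\psi_i\|^2=1$. Apply~\eqref{eq:onestep} conditionally to each $\psi_{i-1}$ and sum over $i$:
\begin{equation}\label{eq:allsteps}
\E\sup_{a\in\cA_m}|\E_z(\mu-1)a|\le Cm^{5/2}2^{-p/2}.
\end{equation}
For fixed $z$, weighting the signs by $\mu(z)$ gives a probability measure under which the $h_i(z)$ are still independent. Each has mean $\E h(1+h)^2/2=1$ and second moment $(1+\E h^4)/2\le2$. Hence
\begin{equation}\label{eq:variance}
\E\,\E_z\,\mu(P-1)^2\le1/k,\qquad\E\,\E_zP^2=1/k.
\end{equation}
For $C_0$ large, Markov's inequality applied to~\eqref{eq:allsteps} and~\eqref{eq:variance} gives (ii) and (iii) with probability at least $0.7$.

Finally, extend $P$ multilinearly to $\R^m$, and let $\|y\|_2=\sqrt m$. Maclaurin's inequality gives $\E_S\prod_{j\in S}y_j^2\le1$. So $\Pr[|P(y)|>t]\le2e^{-kt^2/2}$ by Hoeffding's inequality. On each great circle $P$ is a trigonometric polynomial of degree at most $p$. By~\eqref{eq:bernstein}, its maximum modulus on the sphere is at most twice that on a net of angular radius $1/(2p)$. There is such a net with $(Cp)^m$ points. With probability at least $0.9$, the maximum is therefore at most $C\sqrt{(m/k)\log p}$. This gives (i).
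\end{proof}

\subsection{A hard polynomial with exponents in $K$}\label{sec:transfer}

Let $K\supseteq[-5,5]^n$ be a degree body and $\alpha\ge2$. Let $p$ be the least odd integer above $C_1\log(n\alpha)$, where $C_1$ is so large that
\begin{equation}\label{eq:p}
p\ge C_0\log n,\qquad\alpha2^{-p/4}\le\frac1{100\Lambda}.
\end{equation}

Order the coordinates so that an optimal ellipsoid in~\eqref{eq:E} has $r_1\ge\dots\ge r_n$. Then $\sum_jr_j^{2/3}\le(1+\log n)\max_mmr_m^{2/3}$. Choose a maximizing $m$ and put $r=\max\{r_m,5\}$. The body $K$ contains the Euclidean ball of radius $r$ in the first $m$ coordinates, and
\begin{equation}\label{eq:pigeon}
m^{3/2}r\ge\frac{\cE(K)}{(1+\log n)^{3/2}}.
\end{equation}
Set
\[
\ell=\lceil2\Lambda\rceil,\qquad R=\pi p\ell=\Theta\big(p^{3/2}\sqrt{\log p}\big),\qquad\delta=\frac{5R}{r\sqrt m}.
\]
For the rest of this subsection assume that
\begin{equation}\label{eq:maincase}
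p\le c_0m\quad\text{and}\quad m\delta^4\le c_1,
\end{equation}
where $c_1$ is a small absolute constant. Take $P$ and $\mu$ from Proposition~\ref{prop:hard}.

\paragraph{A band-limited function.}
For $y\in\R^m$ let $\rho=\|y\|_2/(\delta\sqrt m)$, and define
\[
F_0(y)=P(y/\delta)\Big(\frac{\sin(\pi\rho/2)}\rho\Big)^p.
\]
Homogeneity gives $|P(y/\delta)|\le\Lambda\rho^p$, so $|F_0|\le\Lambda$ everywhere. Also $F_0(\delta z)=P(z)$. By the Paley--Wiener--Schwartz theorem, the Fourier transform of $\sin(b\|y\|_2)/\|y\|_2$ is supported in the ball of radius $b$. Hence that of $F_0$ is supported in the ball of radius $\pi p/(2\delta\sqrt m)$.

Next let
\[
\varphi(t)=\cos\Big(2\ell\arcsin\Big(t\sin\frac\pi{2\ell}\Big)\Big).
\]
This is a polynomial of degree $2\ell$. It satisfies $|\varphi|\le1$ on $[-\Lambda,\Lambda]$, $\varphi(0)=1$, $\varphi(1)=-1$, and $|\varphi'|\le4$ on $[-2,2]$. The function $F_1=\varphi\circ F_0$ is bounded by $1$. Its Fourier transform is supported in the ball of radius $R/(\delta\sqrt m)=r/5$.

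\paragraph{Periodization.}
Let
\[
\kappa(t)=\Big(\frac{\sin t}t\Big)^4\Big(1+\frac23t^2\Big).
\]
This function is even, nonnegative and integrable. Its Fourier transform is supported in $[-4,4]$, and $1-\kappa(t)\le Ct^4$. The identities
\[
\sum_{k\in\Z}(t-\pi k)^{-2}=\csc^2t,\qquad\sum_{k\in\Z}(t-\pi k)^{-4}=\csc^4t-\tfrac23\csc^2t
\]
give $\sum_k\kappa(t-\pi k)=1$. Put $F_2(y)=F_1(y)\prod_j\kappa(y_j)$, and
\[
F_3(y)=\sum_{k\in\Z^m}F_2\big((-1)^{k_1}(y_1-\pi k_1),\dots,(-1)^{k_m}(y_m-\pi k_m)\big).
\]
Then $F_3$ is continuous and $|F_3|\le1$. It is invariant under $y_j\mapsto y_j+2\pi$ and under $y_j\mapsto\pi-y_j$. Its Fourier coefficient at $l\in\Z^m$ is a linear combination of the values $\widehat{F_2}(\pm l_1,\dots,\pm l_m)$. These vanish unless
\[
l\in\{\|\cdot\|_2\le r/5\}+[-4,4]^m\subseteq\tfrac15K+\tfrac45K=K.
\]
In the variables $\theta_j=\pi/2-y_j$, the function $F_3$ is even in each coordinate. Hence $F_3(y)=f(\cos\theta)$ for a real $f\in\cP_K$ with $\|f\|\le1$.

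Consider the inputs~\eqref{eq:inputs} with $\theta_j^0=\pi/2$. There
\[
|f-\varphi(P(z))|\le2(1-\kappa(\delta)^m)\le Cm\delta^4\le0.02,
\]
if $c_1$ is small. So $f\ge0.9$ when $|P(z)|\le1/50$, and $f\le-0.9$ when $|P(z)-1|\le1/50$. By Proposition~\ref{prop:hard}(ii),
\begin{equation}\label{eq:separate}
\E_z\mathbf 1_{f<0.9}\le0.01,\qquad\E_z\,\mu\mathbf 1_{f>-0.9}\le0.01.
\end{equation}

\subsection{Complexity analysis}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K\supseteq[-5,5]^n$ be a degree body and $\alpha\ge2$. There is a real $f\in\cP_K$ with $\|f\|\le1$ for which each of the following tasks needs $\Omega(\cE(K)/\log^5(n\alpha))$ queries, even on scalar inputs:
\begin{enumerate}
\item[(a)] giving an $(\alpha,1/3)$-implementation of $f$;
\item[(b)] finding the sign of $f(\bH)$ with probability at least $2/3$, under the promise $|f(\bH)|\ge0.9$.
\end{enumerate}
\end{theorem}

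\begin{proof}
Suppose first that~\eqref{eq:maincase} holds. Take $f$ from Section~\ref{sec:transfer}, and suppose that one of the tasks is solved with $T\le m/(600\delta)$ queries. By Proposition~\ref{prop:hard}(iii) and~\eqref{eq:p}, $|\E_z\mu-1|\le0.01$.

In case (a) there is $a\in\cA_m$ with $|f-\alpha a|\le1/3$. Then
\[
|\E_z(1-\mu)f|\le\alpha2^{-p/4}+2.01/3<1.
\]
But~\eqref{eq:separate} gives $\E_z(1-\mu)f\ge1.7$.

In case (b), let $a=2\Pr[\text{the output is }+]-1$, which lies in $\cA_m$. By~\eqref{eq:separate}, $\E_za\ge0.3$ and $\E_z\mu a\le0$. This contradicts Proposition~\ref{prop:hard}(iii).

So both tasks need $T>m/(600\delta)=\Omega(m^{3/2}r/R)$.

Now suppose that~\eqref{eq:maincase} fails. The body $K$ contains the vector whose first $m$ entries equal $\max\{5,\lfloor r/\sqrt m\rfloor\}$ and whose other entries vanish. Lemma~\ref{lem:degree} gives a polynomial for which both tasks need $\Omega(\max\{m,r\sqrt m\})$ queries. If $p>c_0m$, then $r\sqrt m=\Omega(m^{3/2}r/p)$. If $m\delta^4>c_1$, then $r\sqrt m\le r^2\sqrt m=\mathcal O(R^2)$, so $m=\Omega(m^{3/2}r/R^2)$.

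In every case $T=\Omega(m^{3/2}r/R^2)$. The theorem follows from~\eqref{eq:pigeon} and $R^2=\mathcal O(p^3\log p)$.
\end{proof}

Part (b) also bounds the two tasks studied in~\cite{JA26}. Choose $x^*$ with $f(x^*)\ge0.9$. Given a scalar input $x$ with $|f(x)|\ge0.9$, let $H_j=\operatorname{diag}(x_j,x_j^*)$ and $\ket\psi=\ket+$. Then $\|f(\bH)\ket\psi\|\ge0.9$. Up to sign, the normalized output is close to $\ket+$ if $f(x)>0$ and to $\ket-$ if $f(x)<0$. Moreover, $\bra\psi f(\bH)Xf(\bH)\ket\psi=f(x)f(x^*)$. So heralded preparation of the output state, and estimation of this expectation value, each need $\Omega(\cE(K)/\log^5(2n))$ queries at accuracy $1/10$.

\section{Application to individual and total degree}\label{sec:app}

The bias in Proposition~\ref{prop:hard}(iii) is exponentially small in $p$. For the cube and the $\ell_1$ ball this yields the exact order of the dependence on $\alpha$. In this section $n\ge2$ and $2\le\alpha\le2^n$. For the upper bounds we assume $\epsilon\ge2^{-n}$ and take all $s_j$ equal to a number $s$. Then~\eqref{eq:upper} reads $Q=\mathcal O(n/s)$.

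For the lower bounds we assume $\alpha\ge n$ and choose $p=\Theta(\log\alpha)$ as in~\eqref{eq:p}. If $p\le c_0n$, take $P$ and $\mu$ from Proposition~\ref{prop:hard} with $m=n$. Then $\E_z(\mu-1)P\ge0.9$. Suppose that $f$ equals $P(z)/\Lambda$ on the inputs~\eqref{eq:inputs}. An $(\alpha,\epsilon)$-implementation with $\delta T\le n/300$ would give
\[
0.9/\Lambda\le\alpha2^{-p/4}+3\epsilon.
\]
This is false for $\epsilon\le1/(4\Lambda)$. Consequently, every $(\alpha,\epsilon)$-implementation of $f$ satisfies
\begin{equation}\label{eq:criterion}
T>\frac n{300\delta}\qquad\text{if }\epsilon\le c/\log\alpha.
\end{equation}

\subsection{Individual degree}

For $K=[-D,D]^n$ we have $\beta(s)=nD^2s^2$. The choice $s=D^{-1}\sqrt{\log\alpha/(4\pi n)}$ gives the upper bound $\mathcal O(n^{3/2}D/\sqrt{\log\alpha})$.

For the lower bound let $D\ge3$. If $p>c_0n$, the bound $nD$ of Lemma~\ref{lem:degree} suffices. Otherwise put $d=\lfloor D/3\rfloor$, $t_j=T_d(x_j)$ and $b=\sqrt{p/(p+2n)}$, and define
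\[
f(x)=\frac1\Lambda P(t/b)\prod_{j=1}^n\frac{1-t_j^2}{1-b^2}.
\]
This has degree at most $3d\le D$ in each variable. Let $u=\|t\|_2^2/n$. Homogeneity and the AM--GM inequality give
\[
|f(x)|\le\frac{u^{p/2}(1-u)^n}{b^p(1-b^2)^n}\le1,
\]
because the numerator is maximal at $u=b^2$. Take $\theta_j^0=\pi/(2d)$ and $\delta=\arcsin(b)/d$. Then $t=bz$ and $f=P(z)/\Lambda$. By~\eqref{eq:criterion}, $T=\Omega(n^{3/2}D/\sqrt p)$.

\subsection{Total degree}

For $K=\{\|k\|_1\le D\}$ we have $h_K(s)=Ds$. Assume $D\ge C\log\alpha$. The choice $s=\log\alpha/(2D)$ gives the upper bound $\mathcal O(nD/\log\alpha)$.

If $p>c_0n$, the lower bound $D$ of Lemma~\ref{lem:degree} matches this. Otherwise let $d=\lfloor D/p\rfloor\ge1$ and $f(x)=P(T_d(x_1),\dots,T_d(x_n))/\Lambda$. Then $f\in\cP_K$ and $\|f\|\le1$. With $\theta_j^0=\delta=\pi/(2d)$ we have $f=P(z)/\Lambda$, and~\eqref{eq:criterion} gives $T=\Omega(nD/p)$.

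We collect these bounds in the following theorem.

\begin{theorem}[Tradeoff between queries and normalization]\label{thm:tradeoff}
Let $n\ge2$ and $D$ be integers.
\begin{enumerate}
\item[(a)] If $D\ge3$, $n\le\alpha\le2^n$ and $2^{-n}\le\epsilon\le c/\log\alpha$, then
\[
Q([-D,D]^n;\alpha,\epsilon)=\Theta\big(n^{3/2}D/\sqrt{\log\alpha}\big).
\]
\item[(b)] If $D\ge6$ and $\epsilon=2^{-n}$, the same formula holds for all $2\le\alpha\le2^n$.
\item[(c)] If $n\le\alpha\le2^n$, $D\ge C\log\alpha$ and $2^{-n}\le\epsilon\le c/\log\alpha$, then
\[
Q(\{\|k\|_1\le D\};\alpha,\epsilon)=\Theta(nD/\log\alpha).
\]
\end{enumerate}
The lower bounds also hold for all smaller $\epsilon$, including $\epsilon=0$.
\end{theorem}

\begin{proof}
Only the lower bound in (b) remains. For bounded $n$ it follows from Lemma~\ref{lem:degree}. For large $n$ and $\alpha\ge n$ it follows from (a). For large $n$ and $2\le\alpha\le n$ it is proved in Appendix~\ref{app}.
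\end{proof}

\appendix
\section{Individual degree at small normalization}\label{app}

Let $n$ be large, $D\ge6$ and $2\le\alpha\le n$. We show that $T=Q([-D,D]^n;\alpha,2^{-n})$ satisfies $T=\Omega(n^{3/2}D/\sqrt{\log\alpha})$. Put $m=\lfloor n/2\rfloor$ and $d=\lfloor D/6\rfloor$. Integrals over the torus $\mathbb T^m$ use normalized measure.

We use the contraction principle~\cite[Theorem 4.12]{LT91}. If the functions $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, and $v$ ranges over a bounded set, then
\[
\E\sup_v\Big|\sum_i\sigma_i\varphi_i(v_i)\Big|\le2\,\E\sup_v\Big|\sum_i\sigma_iv_i\Big|.
\]

\paragraph{From the torus to the cube.}
Let $G(\phi)$ be a trigonometric polynomial on $\mathbb T^m$ of degree at most $2$ in each variable, with $\|G\|\le1$. For $x_j,x'_j\in[-1,1]$ set
\[
u_j=T_d(x_j)+\ii T_d(x'_j),\qquad\zeta_j=u_j(3-|u_j|^2)/2.
\]
Then $|\zeta_j|\le1$. In $G$, replace $e^{\ii l\phi_j}$ by $\zeta_j^l$ and $e^{-\ii l\phi_j}$ by $\bar\zeta_j^{\,l}$ for $l=1,2$. The result has individual degree at most $6d$. It is bounded by $1$, by the maximum principle for harmonic functions in each $\zeta_j$. At $x_j=\cos\theta_j$ and $x'_j=\cos(\theta_j-\pi/(2d))$ it equals $G(d\theta)$. So there is a unitary $W(\theta)$, with entries of total degree at most $T$, such that
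\begin{equation}\label{eq:torus}
\big|G(d\theta)-\alpha\bra0W(\theta)\ket0\big|\le2^{-n}.
\end{equation}

\paragraph{A system of dense equations.}
Let $M=\lceil C_2\alpha^4m\rceil$ and $s=\lfloor c_2m/\log(eM/m)\rfloor$. We first choose $c_2$ small, then $C_2$ large, and then $m$ large. Note that $s\log(eM/s)=\mathcal O(c_2\log(1/c_2))\,m$, and that $s\to\infty$ as $m\to\infty$.

Let $A\in\{\pm1\}^{m\times M}$ be uniformly random. For a unit vector $v$, Khintchine's inequality gives $\E\|Av\|_1\ge m/\sqrt2$. Let $v$ range over unit vectors with at most $s$ nonzero entries. Symmetrization, contraction and a union bound over supports give
\[
\E\sup_v\big|\|Av\|_1-\E\|Av\|_1\big|\le4\,\E\sup_v|\sigma\cdot Av|\le C\sqrt{ms\log(eM/s)}.
\]
So we can fix $A$ with $\|Av\|_1\ge\frac m2\|v\|_2$ for all $v$ with at most $s$ nonzero entries.

Put $R=\sqrt s/2$ and $t=mR/2$. Call $v\in\Z^M$ \emph{short} if $\|v\|_2\le R$. An integer vector with $\|v\|_2\le2R$ has at most $s$ nonzero entries. For such a vector,
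\begin{equation}\label{eq:short}
Av=0\implies v=0,\qquad\|Av\|_1\le t\implies v\text{ is short}.
\end{equation}
The number of short vectors is at most $(3eM/s)^s\le e^{m/10}$.

\paragraph{A pseudoexpectation.}
Let $A_i$ be the columns of $A$. For signs $\omega\in\{\pm1\}^M$, put
\[
g(\phi)=\frac1M\sum_{i=1}^M\omega_ie^{\ii A_i\cdot\phi}.
\]
Define a linear functional by $\cL(e^{\ii k\cdot\theta})=\prod_i\omega_i^{v_i}$ if $k=dAv$ with $v$ short, and $\cL(e^{\ii k\cdot\theta})=0$ otherwise. It is well defined by~\eqref{eq:short}. It satisfies $\cL(1)=1$ and $\cL(\bar u)=\overline{\cL(u)}$, and has three further properties:
\begin{enumerate}
\item[(L1)] $|\cL(u)|\le e^{m/10}\int|u|$;
\item[(L2)] $\cL(|u|^2)\ge0$ if $u$ has total degree at most $td/2$;
\item[(L3)] $\cL(g(d\theta)u)=\cL(u)$ if $u$ has total degree at most $(t-m)d$.
\end{enumerate}
Property (L1) follows from the count of short vectors. For (L2), consider frequencies with $\|k\|_1\le td/2$, and write $k\sim k'$ if $k-k'=dAv$ with $v$ short. By~\eqref{eq:short} this is an equivalence relation, and the vectors $v$ add along chains. So the matrix $\cL(e^{\ii(k-k')\cdot\theta})$ is block diagonal with positive semidefinite blocks of rank one. For (L3), let $\|Av\|_1\le t-m$. By~\eqref{eq:short}, $v$ is short if and only if $v+e_i$ is short. Hence $\cL(\omega_ie^{\ii dA_i\cdot\theta}u)=\cL(u)$ for every $i$.

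\paragraph{Localization.}
The function $g$ may be large at rare points, so we restrict it to a small neighborhood. Let $q=\lfloor R/8\rfloor$ and $\gamma=q^2/(10m)$. Then $\gamma\le1/2$ and $1/\gamma=\mathcal O(\log(eM/m))$. Define
\[
\psi(\phi)=\prod_j\sqrt{\frac2{q+2}}\sum_{l=0}^q\sin\Big(\frac{\pi(l+1)}{q+2}\Big)e^{\ii l\phi_j},\qquad
b(\phi)=\prod_j\big(1-\gamma(1-\cos\phi_j)\big).
\]
We have $\int|\psi|^2=1$ and $\int(1-\cos\phi_j)|\psi|^2=1-\cos\frac\pi{q+2}\le5/q^2$. Therefore
\begin{equation}\label{eq:bump}
\int b|\psi|^2\ge\Big(1-\frac1{2m}\Big)^m\ge\frac12.
\end{equation}

Call $\xi\in\mathbb T^m$ \emph{good} if $|g(\phi)b(\phi-\xi)|\le1/(8\alpha)$ for all $\phi$. On $[-\pi,\pi]^m$ we have $0\le b(\phi)\le\exp(-2\gamma\|\phi\|_2^2/\pi^2)$. So it is enough to bound $|g|$ within distance $L=C\sqrt{\log(8\alpha)/\gamma}$ of $\xi$. For fixed $\xi$ and random $\omega$, the contraction principle gives
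\[
\E\sup_{\|y\|_2\le L}|g(\xi+y)|\le\frac{C(1+L\sqrt m)}{\sqrt M}\le\frac1{16\alpha},
\]
once $C_2$ is large. Changing one sign changes this supremum by at most $2/M$. By the bounded differences inequality, $\xi$ fails to be good with probability at most $\exp(-M/(512\alpha^2))\le e^{-m}$. Fix $\omega$ so that the points that are not good have measure at most $e^{-m}$.

\paragraph{Conclusion.}
Suppose that $T\le td/4$. Write $\psi_\xi(\theta)=\psi(d\theta-\xi)$, which has total degree at most $qmd\le td/4$. Set
\[
\rho(\xi)=\cL(|\psi_\xi|^2),\qquad\nu(\xi)=\cL\big(b(d\theta-\xi)|\psi_\xi|^2\big).
\]
Then $\rho\ge0$ by (L2), and $\int\rho=1$. Also $\int\nu\ge1/2$ by~\eqref{eq:bump}, and $|\nu|\le e^{m/10}$ by (L1).

For good $\xi$, apply~\eqref{eq:torus} to $G(\phi)=8\alpha g(\phi)b(\phi-\xi)$, and let $a=\bra0W\ket0$. The function
\[
(1-\re a)|\psi_\xi|^2=\tfrac12\big\|\psi_\xi\,(W\ket0-\ket0)\big\|^2
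\]
is a sum of squared moduli of trigonometric polynomials of total degree at most $td/2$. By (L2), $\re\cL(a|\psi_\xi|^2)\le\rho(\xi)$. By~\eqref{eq:torus}, (L1) and (L3), the left side is within $e^{m/10}2^{-n}$ of $8\nu(\xi)$. Integrating over all $\xi$ gives
\[
\frac12\le\int\nu\le\frac18+e^{m/10}\big(2^{-n}+e^{-m}\big),
\]
which is false for large $n$. Hence
\[
T>\frac{td}4=\frac{md\sqrt s}{16}=\Omega\left(\frac{n^{3/2}D}{\sqrt{\log\alpha}}\right).
\]

\end{document}
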